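# A short proof of the partial extremum principle for Goursat-Volterra systems.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Belbas's partial extremum principle for controlled Volterra equations in two variables, with single and double integrals. The data are assumed continuously differentiable in the state, with Lipschitz dynamics, and the control being varied may enter the state equation only through terms that integrate at least one of its arguments. A product measure merges the four Hamiltonians into one, and the eight assertions of the principle then follow together from one contraction estimate and one exact identity. The result for the distributed control holds under a weaker hypothesis than the original one. The three assertions on terminal values need the restriction on the control just mentioned, as we show by an example.

## 1. Introduction.

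Hyperbolic control systems in characteristic coordinates, and control systems with memory, both lead to integral equations of Volterra type. Extremum principles for ordinary Volterra equations can be found in [V, LY, T], and for Goursat-Darboux systems in [B1] and the works cited there. Two-dimensional Volterra equations are studied in [AM], and an abstract theory of controlled Volterra operator equations was developed by Sumin [Su].

Belbas [B2] considered equations with two single integrals and a double integral, three controls, and a cost with interior, boundary and corner terms. His main result is a *partial extremum principle*, made up of eight assertions [B2, section 7]. One of the eight is proved there in detail, and we know of no other proof of this theorem. We prove all eight, and also the formula for the variation of the cost [B2, Theorem 6.1]. The two arguments are compared below.

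| **In [B2]** | **Here** |
|---|---|
| Four co-states and four Hamiltonians | One of each, for a product measure |
| Resolvent kernels, their duality, and a two-dimensional Gronwall inequality | One contraction estimate (Lemma 3.1) |
| Expansions of the state and the cost, with remainders | One exact identity (Lemma 4.1) |
| A separate variation for each assertion | One limiting argument (section 6) |

**Table 1.1. The ingredients of the two proofs.**

The usual proof by needle variations, as presented in [T], differentiates the state with respect to the size of the needle. The increment method of [R], which is the type of argument used in [B2], compares a remainder with that size. We need neither step. It is enough that the perturbed state converges uniformly, at any rate.

The tools are not new. Exponential weights go back to Bielecki [Bi], and are used in [B2] for the state equation; for the spectral theory of the linear operators involved, see [K]. The co-state with averaged coefficients is the intermediate adjoint state used for semilinear partial differential equations in [BC, RZ], and the averaged adjoint of [St, LS]. Exact increment formulae based on flows appear in [CPSA]. Our contribution is the product form of section 2, which lets these tools treat the interior, the edges and the corner at once.

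Our statement differs from that of [B2] in three respects.

* The assertion on the distributed control in the interior no longer requires the single integrals to be independent of that control.
* The three assertions on terminal values are printed in [B2] without a hypothesis, and in that form they are false (Remark 5.1). We prove them under the hypotheses that [B2] attaches to the same controls in the other assertions.
* The principle is stated in [B2] at points of continuity of the control, and proved almost everywhere. We prove it almost everywhere, and, for continuous data, at points of continuity. Where the edges are involved, continuity has to be understood along a line (Remark 5.2).

## 2. The control problem and its product form.

Let $G:=[0,A]\times[0,B]$. A control is a triple $u(s,t)=(u_1(s),u_2(t),u_{12}(s,t))$ of Borel functions with values in compact subsets $U_1,U_2,U_{12}$ of Euclidean spaces. The state $y:G\to\mathbb R^n$ satisfies, at every point of $G$,

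$$
\begin{aligned}
y(s,t)={}&f_0(s,t,u(s,t))+\int_0^s f_1(s,t,\sigma,y(\sigma,t),u(\sigma,t))\,d\sigma+\int_0^t f_2(s,t,\tau,y(s,\tau),u(s,\tau))\,d\tau\\
&+\int_0^s\!\!\int_0^t f_{12}(s,t,\sigma,\tau,y(\sigma,\tau),u(\sigma,\tau))\,d\tau\,d\sigma .
\end{aligned}\tag{2.1}
$$

This is the model (2.11) of [B2], for which the principle is stated there. The cost to be minimized is

$$
\begin{aligned}
J(u):={}&F_0(y(A,B),u(A,B))+\int_0^A F_1(s,y(s,B),u(s,B))\,ds+\int_0^B F_2(t,y(A,t),u(A,t))\,dt\\
&+\int_0^A\!\!\int_0^B F_{12}(s,t,y(s,t),u(s,t))\,dt\,ds .
\end{aligned}\tag{2.2}
$$

The following assumptions hold throughout.

(i). The functions $f_\alpha,F_\alpha$ are Borel, continuous in $u$, and bounded for bounded $y$.

(ii). They are differentiable in $y$, with $|\nabla_yf_\alpha|\le L$ and with $\nabla_yF_\alpha$ bounded for bounded $y$. For bounded $y$, these gradients are continuous in $y$, uniformly in all the arguments.

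(iii). An admissible control remains admissible if $u_1$ or $u_2$ is replaced by a constant on a closed interval of positive length, or $u_{12}$ by a constant on a product of two such intervals.

Assumption (ii) makes precise the differentiability that [B2] leaves unspecified. It holds for continuously differentiable data when the $f_\alpha$ are Lipschitz in $y$.

Assumption (iii) holds for all the classes of controls in [B2], measurable or piecewise continuous. This includes the classes in which the values on $s=A$ and $t=B$ must be limits from inside. Indeed, the indicator of a closed subinterval of $[0,A]$ of positive length is constant on a neighbourhood of $A$ in $[0,A]$, and likewise for $[0,B]$.

We now put a unit mass at the end of each axis:

$$m_1:=ds+\delta_A,\qquad m_2:=dt+\delta_B,\qquad m:=m_1\otimes m_2 .$$

The rectangle is the disjoint union of four *faces*,

$$G_{12}:=[0,A)\times[0,B),\quad G_1:=[0,A)\times\{B\},\quad G_2:=\{A\}\times[0,B),\quad G_0:=\{(A,B)\}.$$

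On these, $m$ is Lebesgue measure of dimension $2,1,1,0$, respectively. Let $F:=F_\alpha$ on $G_\alpha$.

For $p=(s,t)$ we define the measures

$$\kappa_p:=(\delta_s+m_1|_{[0,s)})\otimes(\delta_t+m_2|_{[0,t)}),\qquad 
\kappa^*_p:=(\delta_s+m_1|_{(s,A]})\otimes(\delta_t+m_2|_{(t,B]}).$$

For $q=(\sigma,\tau)$ with $\sigma\le s$ and $\tau\le t$, let $f(p,q,y,u)$ stand for $f_0$ if $q=p$, for $f_1$ if $\sigma<s,\ \tau=t$, for $f_2$ if $\sigma=s,\ \tau<t$, and for $f_{12}$ if $\sigma<s,\ \tau<t$. Then (2.1) and (2.2) read

$$y(p)=(S_uy)(p):=\int f(p,q,y(q),u(q))\,\kappa_p(dq),\qquad J(u)=\int_G F(q,y(q),u(q))\,m(dq).\tag{2.3}$$

The two families of measures are dual:

$$m(dp)\,\kappa_p(dq)=m(dq)\,\kappa^*_q(dp).\tag{2.4}$$

To see this, consider the variables $(s,\sigma)$ alone. Both sides are then the sum of $m_1$, placed on the diagonal, and of $m_1\otimes m_1$, restricted to $\{\sigma<s\}$. The same is true of $(t,\tau)$ with $m_2$, and (2.4) is the product of these two identities.

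## 3. The Hamiltonian equation.

Let $X$ be the Banach space of bounded Borel functions from $G$ to $\mathbb R^n$, with the supremum norm $\|\cdot\|$. States are columns and co-states are rows. For $\psi\in X$ we define the Hamiltonian

$$H(q,y,u,\psi):=F(q,y,u)+\int\psi(p)\,f(p,q,y,u)\,\kappa^*_q(dp).\tag{3.1}$$

The co-state of a control $u$ with state $y$ is the solution $\psi\in X$ of

$$\psi(q)=\nabla_yH(q,y(q),u(q),\psi),\qquad q\in G.\tag{3.2}$$

Write $H=h_\alpha+\psi(q)f_0$ on $G_\alpha$. With $q=(s,t)$, and with the arguments $y,u$ omitted,

$$
\begin{aligned}
h_\alpha=F_\alpha&+\int_{(s,A]}\psi(\sigma,t)f_1(\sigma,t,s)\,m_1(d\sigma)+\int_{(t,B]}\psi(s,\tau)f_2(s,\tau,t)\,m_2(d\tau)\\
&+\int_{(s,A]\times(t,B]}\psi(\sigma,\tau)f_{12}(\sigma,\tau,s,t)\,m(d\sigma\,d\tau).
\end{aligned}\tag{3.3}
$$

Denote the restriction of $\psi$ to $G_\alpha$ by $\psi_\alpha$, and write out the point masses in (3.3). The result is the four Hamiltonians $h_0,h_1,h_2,h_{12}$ of [B2, (3.15)], and (3.2) becomes the system [B2, (3.14)]. For instance,

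$$h_1=F_1+\psi_0f_1(A,B,s)+\int_s^A\psi_1(\sigma)f_1(\sigma,B,s)\,d\sigma .$$

One lemma serves for both the state and the co-state.

**Lemma 3.1.** Let $\lambda$ be either $\kappa$ or $\kappa^*$, and suppose that $T:X\to X$ satisfies

$$|(Tz)(p)-(Tz')(p)|\le L\int_{q\ne p}|z(q)-z'(q)|\,\lambda_p(dq).\tag{3.4}$$

Then $T$ has a unique fixed point $\bar z$. With a constant $C$ that depends only on $L,A,B$,

$$\|z-\bar z\|\le C\|z-Tz\|\quad\text{for all }z\in X.\tag{3.5}$$

**Proof:** Choose $\mu>0$ with $L[(1+1/\mu)^2-1]\le\frac12$. If $\lambda=\kappa$, let $\rho_1(s):=e^{\mu s}$. If $\lambda=\kappa^*$, let $\rho_1(s):=e^{\mu(A-s)}$ for $s<A$, and $\rho_1(A):=1/\mu$. The $m_1$-integral of $\rho_1$ over $[0,s)$ in the first case, and over $(s,A]$ in the second, is at most $\rho_1(s)/\mu$.

Define $\rho_2(t)$ in the same way, and let $\rho(s,t):=\rho_1(s)\rho_2(t)$. Since $\lambda_p$ is a product measure with unit mass at $p$,

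$$\int_{q\neq p}\rho(q)\,\lambda_p(dq)\le[(1+1/\mu)^2-1]\,\rho(p).$$

Thus $T$ is a contraction with constant $\frac12$ in the equivalent norm $\|z\|_\rho:=\sup|z|/\rho$. It has a unique fixed point, and $\|z-\bar z\|_\rho\le\|z-Tz\|_\rho+\frac12\|z-\bar z\|_\rho$ gives (3.5). ///

Since $f_0$ does not contain $y$, condition (3.4) holds for $S_u$ with $\lambda=\kappa$, and for the right-hand side of (3.2) with $\lambda=\kappa^*$. Every control therefore has a unique state and a unique co-state in $X$.

## 4. The increment of the cost functional.

Let $u$ be a control with state $y$ and co-state $\psi$, and let $\tilde u$ be another control, with state $\tilde y$. By Lemma 3.1 there is a unique $\varphi\in X$ such that

$$\varphi(q)=(T\varphi)(q):=\int_0^1\nabla_yH\big(q,\ y(q)+\theta(\tilde y(q)-y(q)),\ u(q),\ \varphi\big)\,d\theta .\tag{4.1}$$

Under integrals with respect to $m(dq)$, we omit the argument $q$ of states and controls.

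**Lemma 4.1.** We have

$$J(\tilde u)-J(u)=\int_G\big[H(q,\tilde y,\tilde u,\varphi)-H(q,\tilde y,u,\varphi)\big]\,m(dq).\tag{4.2}$$

If $u$ is fixed and $\tilde u$ varies so that $\|S_{\tilde u}y-S_uy\|\to0$, then $\tilde y\to y$ and $\varphi\to\psi$ uniformly.

**Proof:** Multiply the state equation (2.3) by $\varphi(p)$, integrate with respect to $m$, and use (2.4). For the two controls this gives

$$J(u)=\int_G[H(q,y,u,\varphi)-\varphi y]\,m(dq),\qquad J(\tilde u)=\int_G[H(q,\tilde y,\tilde u,\varphi)-\varphi\tilde y]\,m(dq).$$

By (4.1) and the fundamental theorem of calculus,

$$\varphi\,(\tilde y-y)=H(q,\tilde y,u,\varphi)-H(q,y,u,\varphi).$$

Subtraction now yields (4.2).

Since $y=S_uy$, two applications of (3.5) give

$$\|\tilde y-y\|\le C\|S_{\tilde u}y-S_uy\|,\qquad\|\varphi-\psi\|\le C\|T\psi-\psi\|.$$

The first bound shows that $\tilde y\to y$. Comparing (4.1) with (3.2), we then get $\|T\psi-\psi\|\to0$, because of (ii) and because the measures $\kappa_q^*$ have uniformly bounded mass. ///

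The formula for the variation of the cost follows at once, although we shall not need it later.

**Theorem 4.1.** Suppose also that the gradients $\nabla_uf_\alpha,\nabla_uF_\alpha$ exist, are continuous in $(y,u)$, and are bounded for bounded $y$. If $u+\varepsilon\,\delta u$ is a control for all small $\varepsilon\ge0$, then

$$\lim_{\varepsilon\to0^+}\frac{J(u+\varepsilon\,\delta u)-J(u)}{\varepsilon}=\int_G\nabla_uH(q,y,u,\psi)\,\delta u\ m(dq).\tag{4.3}$$

**Proof:** For $\tilde u=u+\varepsilon\,\delta u$ we have $\|S_{\tilde u}y-S_uy\|=O(\varepsilon)$. Divide (4.2) by $\varepsilon$, and apply the mean value theorem in $u$ and dominated convergence. ///

Split over the four faces, (4.3) is formula (6.5) of [B2], together with the contribution of $\psi f_0$. That term is omitted in [B2], and it is needed when $f_0$ depends on the control.

## 5. Partial extremal principles.

Let $u^*$ minimize $J$ over the admissible controls, and let $y^*,\psi^*$ be its state and co-state. For $\alpha\in\{1,2,12\}$ and $w\in U_\alpha$, let $u^{\alpha,w}$ be the control obtained from $u^*$ by replacing $u_\alpha^*$ with the constant $w$. We set

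$$D_{\alpha,w}(q):=H(q,y^*(q),u^{\alpha,w}(q),\psi^*)-H(q,y^*(q),u^*(q),\psi^*).$$

**Theorem 5.1.** Under assumptions (i)-(iii), the following hold.

(a) If $f_0,f_2$ are independent of $u_1$, then for $m_1$-almost every $s$,
$$\int D_{1,w}(s,t)\,m_2(dt)\ge0\quad\text{for all }w\in U_1.$$

(b) If $f_0,f_1$ are independent of $u_2$, then for $m_2$-almost every $t$,
$$\int D_{2,w}(s,t)\,m_1(ds)\ge0\quad\text{for all }w\in U_2.$$

(c) If $f_0$ is independent of $u_{12}$, then for $m$-almost every $q$,
$$D_{12,w}(q)\ge0\quad\text{for all }w\in U_{12}.$$

In each case the term $\psi^*f_0$ cancels in $D_{\alpha,w}$. Moreover, the end points, the edges and the corner all have positive measure. The theorem therefore contains the eight assertions of [B2], which are listed below. In each row, all other arguments are held at their optimal values.

| **Part** | **Control value** | **Function that it minimizes** |
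|---|---|---|
| (a) | $u_1^*(s)$, for a.e. $s$ | $h_1+\int_0^Bh_{12}\,dt$ |
| (a) | $u_1^*(A)$ | $h_0+\int_0^BF_2\,dt$ |
| (b) | $u_2^*(t)$, for a.e. $t$ | $h_2+\int_0^Ah_{12}\,ds$ |
| (b) | $u_2^*(B)$ | $h_0+\int_0^AF_1\,ds$ |
| (c) | $u_{12}^*(s,t)$, for a.e. $(s,t)$ | $h_{12}$ |
| (c) | $u_{12}^*(s,B)$, for a.e. $s$ | $h_1$ |
| (c) | $u_{12}^*(A,t)$, for a.e. $t$ | $h_2$ |
| (c) | $u_{12}^*(A,B)$ | $h_0$ |

**Table 5.1. The eight assertions.**

In the second row we used that $h_2-F_2$ involves only $f_2$, which does not contain $u_1$. The fourth row is symmetric.

For the fifth row, [B2] also assumes that $f_1,f_2$ are independent of $u_{12}$. That assumption fails when a controlled Goursat-Darboux equation for $x$ is written as a system for $(x,x_s,x_t)$, and (c) does not need it.

For continuous data we can name points at which the inequalities hold. Call $s_0<A$ *regular* if $u^*(s,t)\to u^*(s_0,t)$ as $s\to s_0$, for $m_2$-almost every $t$. Define regular values $t_0<B$ symmetrically.

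**Theorem 5.2.** Suppose in addition that the $f_\alpha,F_\alpha$ are continuous in all their arguments, and let $s_0,t_0$ be regular. Under their respective hypotheses, (a) holds at $s_0$, (b) holds at $t_0$, and (c) holds at $(s_0,B)$ and at $(A,t_0)$. If $f_0,f_1,f_2$ are all independent of $u_{12}$, then (c) also holds at every point of $G_{12}$ at which $u^*$ is continuous.

**Remark 5.1.** The second, fourth and eighth rows of Table 5.1 fail if no hypothesis is made. Take $n=1$, $U_\alpha=[0,1]$, $f_0=u_\alpha$, $F_0=2y^2-u_\alpha^2$, and let all other data vanish. Then $J$ is the square of the terminal value of $u_\alpha$. Thus $u_\alpha^*=0$ is optimal, with $y^*=0$ and $\psi^*=0$. The function in the table is $-w^2$, which is not minimized at $0$.

**Remark 5.2.** Continuity of $u^*$ at a single point of an edge is not sufficient. Take $A=B=1$, $U_{12}=[0,1]$, and

$$y(s,t)=\int_0^su_{12}(\sigma,t)\,d\sigma,\qquad J=\int_0^1(u_{12}(1,t)-y(1,t))^2dt.$$

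The indicator of the segment $[0,\frac12]\times\{\frac12\}$ is optimal, and it vanishes near $(1,\frac12)$. At that point, however, $h_2=(w-\frac12)^2$.

## 6. Proof of the extremum principles.

### Part I. Proof of Theorem 5.1.

Fix $\alpha$, $w\in U_\alpha$ and $(s,t)\in G$. For $\varepsilon>0$ let

$$I:=[s-\varepsilon,s+\varepsilon]\cap[0,A],\qquad I':=[t-\varepsilon,t+\varepsilon]\cap[0,B].$$

Let $E$ be $I\times[0,B]$ in case (a), $[0,A]\times I'$ in case (b), and $I\times I'$ in case (c). Put $\tilde u:=u^{\alpha,w}$ on $E$, and $\tilde u:=u^*$ elsewhere. By (iii), $\tilde u$ is admissible.

In $S_{\tilde u}y^*-S_{u^*}y^*$, the terms of (2.1) that do not contain $u_\alpha$ cancel. By hypothesis, each remaining term is an integral of a bounded function in which one variable of integration is confined to $I$ or to $I'$. Hence $\|S_{\tilde u}y^*-S_{u^*}y^*\|=O(\varepsilon)$, and Lemma 4.1 shows that $\tilde y\to y^*$ and $\varphi\to\psi^*$ uniformly.

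The integrand in (4.2) vanishes outside $E$. On $E$ it differs from $D_{\alpha,w}$ by a quantity that tends to zero uniformly, because $H$ is Lipschitz in $(y,\psi)$ on bounded sets, uniformly in $(q,u)$. By optimality,

$$0\le\frac{J(\tilde u)-J(u^*)}{m(E)}=\frac1{m(E)}\int_ED_{\alpha,w}\,dm+o(1)\qquad(\varepsilon\to0^+).\tag{6.1}$$

In case (c), the part of $E$ outside the face that contains $(s,t)$ has measure $O(\varepsilon)\,m(E)$. Lebesgue's differentiation theorem on that face shows that the average in (6.1) tends to $D_{12,w}(s,t)$ for $m$-almost every $(s,t)$.

In case (a), the average in (6.1) is $(B+1)^{-1}$ times the $m_1$-average over $I$ of the bounded function $\int D_{1,w}(\cdot,\tau)\,m_2(d\tau)$. The latter average tends to the value of this function at $s$. This holds for almost every $s<A$ by Lebesgue's theorem, and for $s=A$ because of the point mass. Case (b) is symmetric.

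We have proved each inequality almost everywhere for a fixed $w$. Discard the exceptional sets for a countable dense subset of $U_\alpha$. Continuity in $w$ then gives the inequality for all $w$. ///

### Part II. Proof of Theorem 5.2.

A function that is nonnegative almost everywhere on a face is nonnegative at its points of continuity on that face. It therefore suffices to check that the left-hand sides in Theorem 5.1 are continuous in this sense at the stated points.

We begin with the state. Let $v$ consist of those components of $u^*$ on which $f_0$ or $f_2$ depends. Suppose that $v(s,\tau)\to v(s_0,\tau)$ as $s\to s_0$, for almost every $\tau$. Let $Z$ be the set of $z\in X$ for which $z-f_0(\cdot,u^*(\cdot))$ is continuous in $s$ at $s_0$, uniformly in $t$.

The set $Z$ is closed and nonempty, and $S_{u^*}$ maps it into itself. Indeed, in the integrals of $f_1$ and $f_{12}$, the variable $s$ occurs only as a limit of integration and as the first argument. The integral of $f_2$ is handled by dominated convergence, since $z(s,\tau)\to z(s_0,\tau)$ for almost every $\tau$ when $z\in Z$. The convergence is uniform in $t$, because the $f_\alpha$ are uniformly continuous on compact sets. The fixed point $y^*$ of the contraction $S_{u^*}$ therefore lies in $Z$.

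If $s_0$ is regular, it follows that $y^*(\cdot,t)$ is continuous at $s_0$ for $m_2$-almost every $t$, and in particular for $t=B$. In the last assertion of the theorem, $v$ involves only $u_1^*$ and $u_2^*$. The argument then applies in both variables, and shows that $y^*$ is continuous wherever $u^*$ is.

No continuity of the co-state is needed. In $D_{1,w}$, and in $D_{12,w}$ on $G_1$, the only terms of (3.3) that remain are $F$ and integrals over $\sigma\in(s,A]$. Since $\psi^*$ is bounded, these terms are continuous in $s$ at $s_0$ for $m_2$-almost every $t$. This gives (c) at $(s_0,B)$, and dominated convergence in $t$ gives (a) at $s_0$. The assertions at $t_0$ are symmetric.

Finally, if $f_0,f_1,f_2$ are independent of $u_{12}$, then $D_{12,w}$ on $G_{12}$ contains only $F_{12}$ and the double integral of (3.3). Both are continuous at every point of $G_{12}$ at which $u^*$ and $y^*$ are continuous. ///
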